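# Uniqueness and Estimation of the Nonlinear Sufficient Dimension Reduction Subspace in an RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for sufficient dimension reduction estimate the span of $q$ functions in a reproducing kernel Hilbert space (RKHS) through which a response depends on $p$ covariates. Since the link is unknown, the general theory identifies only a $\sigma$-field, and it is not clear that this span is a parameter. We prove that it is. For the Gaussian kernel and $p\ge 2q$, a generic $q$-tuple spans the unique dimension reduction subspace of least dimension. This holds simultaneously for all measurable links without a continuous affine symmetry and all covariate densities that are positive on an open domain, even when a single regression function generates the central $\sigma$-field. For polynomial kernels we give an explicit rank condition that covers every link without a redundant index. For Matérn kernels uniqueness fails. For the Gaussian kernel, a penalized estimation equation recovers the subspace in RKHS norm without the linearity condition. For locally invertible links its $L_2$ error is at most $n^{-c/\log\log n}$, and only the constant $c$ can be improved.

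**Keywords:** reproducing kernel, nonlinear dimension reduction, identifiability, unknown link, analytic continuation

## 1. Introduction

Sufficient dimension reduction (SDR) replaces a covariate $X\in\mathbb R^p$ by a few functions that retain all its information about a real response $Y$. The linear model of Li [14] is
$$Y\perp X\mid \beta^TX. \tag{1.1}$$
Its theory rests on a uniqueness theorem: under mild conditions the law of $(X,Y)$ determines a smallest column space for $\beta$ [6, 24]. The kernel version of the model is
$$Y\perp X\mid U(X),\qquad U=(u_1,\dots,u_q)^T,\quad u_j\in\mathcal H_R, \tag{1.2}$$
where $\mathcal H_R$ is the RKHS of a kernel $R$.

Kernel sliced inverse regression [21, 22, 23] estimates $\operatorname{span}(u_1,\dots,u_q)$. It assumes the linearity condition that $E\{v(X)\mid U\}$ is affine in $U$ for all $v\in\mathcal H_R$. For the Gaussian kernel this cannot hold when $U(X)$ has a density, because $\mathcal H_R$ is dense in $L_2(P_X)$. Cui and Cheng [7] proposed to remove the condition by extending the estimating equations of Ma and Zhu [15] to (1.2). They state that their estimated directions are consistent, and they measure accuracy by linear correlation with $U$. Their argument does not address whether the law of $(X,Y)$ determines the span of $U$.

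There are two reasons to doubt that it does. Any one-to-one transformation of $U$ is again sufficient. Moreover, if $Y=f(u_1,u_2)+\varepsilon$, as in every simulation of [7], the single function $f(U)$ is sufficient, so even $\sigma(U)$ appears to be lost. The general theory of Lee, Li and Chiaromonte [13] therefore takes a central $\sigma$-field as its target, and recent work follows it [5, 19].

We show that membership in $\mathcal H_R$ removes both ambiguities for the Gaussian and polynomial kernels. We then estimate the subspace and determine how fast this can be done.

The closest results we know concern polynomials. Fu, Wang, Nichani and Lee [10] recover the span of several quadratic features when $X$ is uniform on a sphere of growing dimension and the link is a polynomial. Identifiability theorems for polynomial networks [12, 20] restrict the outer layers to a parametric family. That polynomials of high rank behave like independent variables is a principle of Birch [2] and of Ananyan and Hochster [1]. Here $p$ is fixed, both competing links are arbitrary, and the feature space may be infinite dimensional.

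Three ideas in the proofs have classical sources. That composition increases the growth of entire functions goes back to Pólya [17]. Our genericity condition is modelled on Donaldson's quantitative transversality [8]. Comparing the jets of two functions is Cartan's method of equivalence [16].

Section 2 states the results, Section 3 gives examples and counterexamples, and Section 4 concludes. The proofs are in the appendix.

## 2. The Dimension Reduction Subspace of a Kernel

Call $V\in\mathcal H_R^r$ *sufficient* if $Y\perp X\mid V(X)$, and put $\|V\|^2=\sum_j\|v_j\|_{\mathcal H_R}^2$. We always assume the following.

**(C1)** $X$ has a density that is positive almost everywhere on an open set $\Omega\subset\mathbb R^p$ and zero elsewhere.

### 2.1 Symmetries of the Link

Let $U$ be analytic and sufficient, and let its Jacobian $DU$ have rank $q$ somewhere. The law of $U(X)$ is then equivalent to Lebesgue measure on the open set
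$$O=\{U(x):x\in\Omega,\ \operatorname{rank}DU(x)=q\}.$$
The *link* is $F(t\mid u)=P(Y\le t\mid U(X)=u)$.

**Definition 1.** A nonzero vector field $\xi(u)=Hu+b$ on $\mathbb R^q$ is an *affine symmetry* of the link if, on some open subset of $O$ of full measure,
$$\xi(u)\cdot\nabla_uF(t\mid u)=0\quad\text{for every }t$$
in the sense of distributions. It is a *constant symmetry* if $H=0$.

For $Y=f(U)+\varepsilon$ with $f\in C^1$ and independent noise, the equation says that $\xi\cdot\nabla f=0$ on $O$. Having no constant symmetry is the usual requirement that no index be redundant. When $q=1$, it is equivalent to having no affine symmetry.

### 2.2 Uniqueness of the Subspace

Consider first the Gaussian kernel $R(x,x')=e^{-|x-x'|^2/2}$. Other bandwidths reduce to this one by scaling. Its functions extend to $\mathbb C^p$ and satisfy $|v(z)|\le\|v\|\Lambda(z)$, where $\Lambda(z)=e^{|\operatorname{Im}z|^2}$. Let $\sigma(z)$ be the $q$th singular value of $DU(z)$.

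**Definition 2.** The tuple $U$ is *saturated* if the following holds for every $\epsilon>0$ and every $(q+1)$-dimensional affine plane $\Pi\subset\mathbb R^p$ spanned by rational points. There are arbitrarily large $\rho$ such that
$$\sigma(z)>e^{-\epsilon\rho^2}\Lambda(z)\quad\text{for all }z\in\Pi_{\mathbb C}\text{ with }|z|=\rho, \tag{2.1}$$
where $\Pi_{\mathbb C}$ is the complexification of $\Pi$. We write $\mathcal G$ for the set of saturated tuples.

A Borel set is *prevalent* if there is a random element $G$ such that, for every $U_0$, the sum $U_0+G$ lies in the set almost surely. This is the standard meaning of "almost every" in infinite dimensions [11].

**Lemma 1.** *If $p\ge2q$, then $\mathcal G$ is a prevalent, dense $G_\delta$ subset of $\mathcal H_R^q$.*

The set $\mathcal G$ depends neither on the link nor on the law of $X$. Our main result is the following.

**Theorem 2.** *Let $R$ be Gaussian, let $p\ge 2q$, and let $U\in\mathcal G$ and $V\in\mathcal H_R^r$ both be sufficient.*

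*(a) If the link of $U$ has no constant symmetry, then $r\ge q$.*

*(b) If it has no affine symmetry and $r=q$, then $V=TU$ for an invertible matrix $T$.*

Nothing further is assumed about $V$ or its link. Under (b), $\operatorname{span}(U)$ is the unique dimension reduction subspace of least dimension.

The proof follows a level set of $V$ into $\mathbb C^p$. Far from the real domain, $U$ varies so quickly that $V$ is almost an affine function of $U$ along a transversal. The maximum principle carries this relation back to $\Omega$, where it becomes exact.

For the polynomial kernel $(1+x^Tx')^d$ with $d\ge2$, let $U^{\rm top}$ consist of the degree $d$ parts of $u_1,\dots,u_q$. The *Birch rank* of $U$ is the codimension of $\{z\in\mathbb C^p:\operatorname{rank}DU^{\rm top}(z)<q\}$.

**Theorem 3.** *For the polynomial kernel, let $U$ be sufficient with Birch rank at least $q+1$, and let its link have no constant symmetry. If $V\in\mathcal H_R^r$ is sufficient and $r\le q$, then $r=q$ and $V=TU+c$ with $T$ invertible.*

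The rank condition is Zariski open. Diagonal forms $\sum_jc_{ij}x_j^d$ whose coefficient matrix has nonzero $q\times q$ minors have Birch rank $p-q+1$. Hence the condition holds for almost every $U$ when $p\ge2q$.

Matérn kernels, including the Laplace kernel, behave in the opposite way. Their spaces are Sobolev spaces of order greater than $p/2$, which are algebras. Thus $(u_1+u_1^{2j+1},u_2,\dots,u_q)$ is a sufficient element of $\mathcal H_R^q$ for every $j$. Unless $u_1(X)$ is finitely valued, these tuples span infinitely many different subspaces.

### 2.3 Estimation Equation and Rate of Convergence

We return to the Gaussian kernel, with $p\ge2q$ and $q$ known, and observe $n$ independent copies of $(X,Y)$. Let $\mathcal K=L_2(\nu)$, where $\nu$ is the standard normal law, and put $\psi(y)=1\{y\le\cdot\}\in\mathcal K$.

**(C2)** $\Omega$ is bounded, and $E\{\psi(Y)\mid X\}=\mu(U(X))$ for a Lipschitz map $\mu$ from $\mathbb R^q$ to the unit ball of $\mathcal K$.

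The population equations of [7, 15] amount to $E[\{\psi(Y)-\mu(U)\}a(X)]=0$. We take for $a$ the indicators of the cubes $I$ in a grid of side $h=n^{-1/(p+2)}$, and set
$$Q_n(V,g)=\sum_I\Big\|\frac1n\sum_{X_i\in I}\{\psi(Y_i)-g(V(X_i))\}\Big\|_{\mathcal K}.$$
Let $(\widehat V,\widehat g)$ minimize, to within $h$,
$$Q_n(V,g)+\sqrt h\,\|V\| \tag{2.2}$$
over $V\in\mathcal H_R^q$ and $1$-Lipschitz maps $g$ into the unit ball of $\mathcal K$. By the representer theorem one may take $\widehat v_j=\sum_ic_{ij}R(\cdot,X_i)$.

**Theorem 4.** *Let $U\in\mathcal G$ satisfy (C2), and let its link have no affine symmetry. Then the orthogonal projection of $\mathcal H_R$ onto $\operatorname{span}(\widehat V)$ converges in probability, in operator norm, to the projection onto $\operatorname{span}(U)$.*

For the rate we use
$$d(V,U)=\inf_{A,c}\|U-AV-c\|_{L_2(P_X)},\qquad \ell_n=\frac{\log n}{\log\log n},$$
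and one more condition.

**(C3)** For some $x_*\in\Omega$, the density of $X$ is bounded below near $x_*$ and $\mu$ is bi-Lipschitz near $U(x_*)$.

**Theorem 5.** *(a) There is a prevalent set $\mathcal G'\subset\mathcal G$ with the following property. If $U\in\mathcal G'$ satisfies (C3) and the conditions of Theorem 4, then $P\{d(\widehat V,U)\le e^{-c\ell_n}\}\to1$ for some $c>0$.*

*(b) Let $\Omega$ be bounded and $U\in\mathcal G$. Let $Y\mid X\sim P_{U(X)}$, where $u\mapsto P_u$ is Lipschitz in total variation. There are $U_n\in\mathcal G$ with $\|U_n-U\|\to0$, and diffeomorphisms $\Gamma_n$ tending to the identity with all derivatives, such that the model $Y\mid X\sim P_{\Gamma_n^{-1}U_n(X)}$ cannot be distinguished from the original one: the laws $\mathbb P_n'$ and $\mathbb P_n$ of the two samples have total variation distance $o(1)$. For some $C$, every estimator $\widetilde V$ with $q$ components satisfies*
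$$\mathbb P_n\{d(\widetilde V,U)>e^{-C\ell_n}\}+\mathbb P_n'\{d(\widetilde V,U_n)>e^{-C\ell_n}\}\ge1-o(1).$$

The subspace is therefore estimable, but no polynomial rate, and in particular no root-$n$ rate, can hold locally uniformly.

## 3. Examples

**Case 1: several indices from one regression function.** Let $Y=u_1+2e^{u_2}+\varepsilon$, or let $Y=u_1/\{0.5+(u_2+1.5)^2\}+\varepsilon$ as in [14]. In both models the only affine solution of $\xi\cdot\nabla f=0$ is zero. The central $\sigma$-field is generated by one function, yet Theorem 2 identifies the plane spanned by $u_1$ and $u_2$.

**Case 2: quadratic indices.** The second simulation in [7] has Gaussian covariates and
$$u_1=\sum_{i\le10}x_i^2,\qquad u_2=\sum_{i\le10}(-1)^{i+1}x_i^2,\qquad Y=u_1u_2+0.5\varepsilon.$$
The Birch rank is $5$, so Theorem 3 identifies the subspace for the quadratic kernel.

The bound $q+1$ in that theorem cannot be replaced by $q$. The pair $(x_1x_2,x_3x_4)$ has Birch rank $2$, and with the same link $(x_1x_3,x_2x_4)$ is also sufficient.

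**Case 3: symmetric links.** Theorem 2(b) needs a condition on symmetries. Section A.2 exhibits a saturated pair for which $(e^{tx_1}u_1,e^{-tx_1}u_2)\in\mathcal H_R^2$ for all $t$. If $Y=u_1u_2+\varepsilon$, all these pairs are sufficient, and they span infinitely many planes.

## 4. Conclusion

The kernel decides whether a nonlinear SDR subspace is a parameter. It generically is for Gaussian and polynomial kernels, and it is not for Matérn kernels. For the Gaussian kernel it can be estimated without the linearity or constant variance conditions, as Cui and Cheng sought, though only at a subpolynomial rate.

Three questions remain open. We do not know whether a smaller generic set gives uniqueness for affinely symmetric links with the Gaussian kernel. We have no upper rate without (C3). Finally, (2.2) is not convex, and we give no efficient algorithm for it.

## 5. Reference

[1] T. Ananyan and M. Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. *J. Amer. Math. Soc.* 33, 2020.

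[2] B. J. Birch. Forms in many variables. *Proc. Roy. Soc. A* 265, 1962.

[3] A. Borel. *Linear Algebraic Groups*, 2nd ed. Springer, 1991.

[4] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

[5] C. F. Choi, Y. Tang and B. Li. On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

[6] R. D. Cook. *Regression Graphics*. Wiley, 1998.

[7] W. Cui and H. Cheng. An RKHS-based semiparametric approach to nonlinear sufficient dimension reduction. arXiv:2101.01535.

[8] S. K. Donaldson. Symplectic submanifolds and almost-complex geometry. *J. Differential Geom.* 44, 1996.

[9] H. W. Engl, K. Kunisch and A. Neubauer. Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. *Inverse Problems* 5, 1989.

[10] H. Fu, Z. Wang, E. Nichani and J. D. Lee. Learning hierarchical polynomials of multiple nonlinear features with three-layer networks. arXiv:2411.17201.

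[11] B. R. Hunt, T. Sauer and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.

[12] K. Kohn, G. L. Marchetti, A. Massarenti and M. Mella. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113.

[13] K.-Y. Lee, B. Li and F. Chiaromonte. A general theory for nonlinear sufficient dimension reduction: formulation and estimation. *Ann. Statist.* 41, 2013.

[14] K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 1991.

[15] Y. Ma and L. Zhu. A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* 107, 2012.

[16] P. J. Olver. *Equivalence, Invariants and Symmetry*. Cambridge, 1995.

[17] G. Pólya. On an integral function of an integral function. *J. London Math. Soc.* 1, 1926.

[18] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52, 2006.

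[19] Y. Tang and B. Li. Belted and ensembled neural network for linear and nonlinear sufficient dimension reduction. arXiv:2412.08961.

[20] K. Usevich, R. Borsoi, C. Dérand and M. Clausel. Identifiability of deep polynomial neural networks. arXiv:2506.17093.

[21] H.-M. Wu. Kernel sliced inverse regression with applications to classification. *J. Comput. Graph. Statist.* 17, 2008.

[22] Q. Wu, F. Liang and S. Mukherjee. Kernel sliced inverse regression: regularization and consistency. *Abstr. Appl. Anal.*, 2013.

[23] Y.-R. Yeh, S.-Y. Huang and Y.-J. Lee. Nonlinear dimension reduction with kernel sliced inverse regression. *IEEE Trans. Knowl. Data Eng.* 21, 2009.

[24] X. Yin, B. Li and R. D. Cook. Successive direction extraction for estimating the central subspace in a multiple-index regression. *J. Multivariate Anal.* 99, 2008.

## Appendix

### A.1. The Gaussian RKHS and Standard Facts

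Write $z\cdot w=\sum z_jw_j$, without conjugation. The functions $e_\alpha(z)=e^{-z\cdot z/2}z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of the Gaussian RKHS [18]. Equivalently, $\|v\|$ is the norm of $e^{z\cdot z/2}v$ in the Fock space of entire functions in $L_2(\mathbb C^p,\pi^{-p}e^{-|z|^2})$. The Cauchy–Schwarz inequality and Cauchy's estimates give
$$|\partial^\alpha v(z)|\le C_\alpha\|v\|(1+|z|)^{|\alpha|}\Lambda(z). \tag{A.1}$$
Also,
$$|e^{-z\cdot z/2}|=\Lambda(z)e^{-|z|^2/2}. \tag{A.2}$$

Suppose $\Phi$ is entire with $|\Phi|\le Ce^{C|z|^2}$, and let $\Phi_N$ be its Taylor polynomial of degree less than $N$. Cauchy's estimates on complex lines, with radius $\sqrt N$, give
$$\sup_{|z|\le s}|\Phi-\Phi_N|\le(C's/\sqrt N)^N\qquad(1\le s\le\sqrt N/2). \tag{A.3}$$

We use three standard facts.

**(F1)** [4] A compact analytic subset of $\mathbb C^p$ is finite. If $Z$ is a closed analytic set without isolated points and $\Psi$ is holomorphic near $Z$, then $|\Psi(x)|\le\max_{Z\cap\{|z|=\rho\}}|\Psi|$ for $x\in Z$ with $|x|<\rho$. A bounded holomorphic function on a connected affine algebraic set is constant.

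**(F2)** [3, §1.8] The closure of an orbit of an algebraic group is the union of that orbit and orbits of smaller dimension.

**(F3)** (Bernstein–Walsh) A polynomial of degree at most $N$ that is bounded by $1$ on a fixed real ball is bounded by $(Cs)^N$ on $\{|z|\le s\}$, for $s\ge1$.

### A.2. Proof of Lemma 1

Let $\eta_\alpha$ be independent $N(0,I_q)$ vectors, and put
$$G=\sum_\alpha e^{-|\alpha|^{3/4}}\eta_\alpha e_\alpha\in\mathcal H_R^q.$$
Fix $U_0$ and $\tau>0$. Let $U=U_0+\tau G$, $\gamma=\sigma/\Lambda$ and $s=p-q+1$. Here $\rho$ is large, and $\Theta$ denotes any quantity bounded by $e^{C\rho^{3/2}}$.

**Small ball estimates.** For $|z|\le\rho$ and $0<\beta<1$ we claim that
$$P\{\gamma(z)\le t\}\le\begin{cases}\Theta t^s,& z\text{ real},\\ \Theta(t/\beta^2)^{2s},&|\operatorname{Im}z|\ge\beta.\end{cases} \tag{A.4}$$

Let $\|\sum c_\alpha e_\alpha\|_*^2=\sum e^{2|\alpha|^{3/4}}|c_\alpha|^2$ be the Cameron–Martin norm. Suppose $y=\operatorname{Im}z$ has $|y|\ge\beta$. For $w\in\mathbb C^p$ define
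$$\kappa(\zeta)=\Big(\frac{y\cdot(\zeta-\bar z)}{2i|y|^2}\Big)^2\,\{w\cdot(\zeta-z)\}\,\frac{e^{-(\zeta-\bar z)\cdot(\zeta-\bar z)/2}}{\Lambda(z)}.$$
Then $\nabla\kappa(z)=\Lambda(z)w$ and $\nabla\kappa(\bar z)=0$. So $\kappa(\zeta)+\overline{\kappa(\bar\zeta)}$ has real coefficients and has gradient $\Lambda(z)w$ at $z$.

We next bound $\|\kappa\|_*$. Since $N^{3/4}\le\rho^{3/2}+N\rho^{-1/2}$, the norm $\|e^{-\zeta\cdot\zeta/2}\Phi\|_*$ is at most $e^{\rho^{3/2}}$ times the Fock norm of $\Phi(\theta\zeta)$, where $\theta=e^{1/\sqrt\rho}$. For $\Phi=\zeta^\alpha e^{\zeta\cdot\bar z}$ with $|\alpha|\le3$, that Fock norm is at most $C\rho^3e^{\theta^2|z|^2/2}\le\Theta e^{|z|^2/2}$. By (A.2), $\|\kappa\|_*\le\Theta\beta^{-2}|w|$.

Hence each row of $DU(z)/\Lambda(z)$, viewed as a Gaussian vector in $\mathbb R^{2p}$, has covariance at least $\beta^4I/\Theta$. For real $z$, omit the squared factor and take $w$ real. This gives covariance at least $I/\Theta$ in $\mathbb R^p$.

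The rows are independent. If $\gamma(z)\le t$, some row is within $\sqrt q\,t$ of the span of the others. Condition on those others, and project onto an $s$-dimensional complex (respectively real) subspace orthogonal to them. The bound on the Gaussian density of this projection gives (A.4).

**Uniformity.** Let $S$ be either the sphere in (2.1) or a disc $\{te:t\in\mathbb C,\ |t|\le\rho\}$ with $e$ a real unit vector. Since $s\ge q+1$, the real dimensions of $S\cap\mathbb R^p$ and of $S$ are at most $s-1$ and $2s-1$. We work on the event $\|U\|\le\rho$, where $\gamma$ is $\Theta$-Lipschitz on $\{|z|\le\rho\}$ by (A.1).

Points of $S$ with $|\operatorname{Im}z|\le\beta$ lie within $C\beta$ of a real net of $\Theta\beta^{1-s}$ points. The rest of $S$ has a $t$-net of $\Theta t^{1-2s}$ points. Take $t=\beta^{4s+1}$. Then (A.4) and a union bound give
$$P\{\|U\|\le\rho,\ \min_S\gamma\le\beta^{4p+1}\}\le\Theta\beta+\Theta t\beta^{-4s}\le\Theta\beta. \tag{A.5}$$

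Choose $\beta=e^{-\rho^{7/4}}$ and apply the Borel–Cantelli lemma along the integers, for each of the countably many planes. This gives $U\in\mathcal G$ almost surely, so $\mathcal G$ is prevalent. Letting $\tau\to0$ shows that it is dense. It is a $G_\delta$ because (2.1) is an open condition on $U$. ∎

**The set $\mathcal G'$.** Put $c_0=1/\{32p(4p+1)\}$. Fix $e^{-c_0\rho^2}$-nets $\mathcal E_\rho$ of the real unit sphere, each with $O(e^{c_0p\rho^2})$ points. Let $\mathcal G'$ consist of those $U\in\mathcal G$ such that, for all large integers $\rho$,
$$\sigma(te)\ge e^{-\rho^2/16}\Lambda(te)\qquad(e\in\mathcal E_\rho,\ t\in\mathbb C,\ |t|\le\rho). \tag{A.6}$$
The bound (A.5) is uniform in $e$. With $\beta=e^{-2pc_0\rho^2}$ it shows in the same way that $\mathcal G'$ is prevalent.

**The pair in Case 3.** Take $U=G$. Its coefficients satisfy $\sum e^{|\alpha|^{3/4}}|c_\alpha|^2<\infty$ almost surely. The Cauchy–Schwarz inequality and the Poisson lower tail bound give
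$$|e^{z\cdot z/2}u_j(z)|^2\le C\sum_Ne^{-N^{3/4}}\frac{|z|^{2N}}{N!}\le Ce^{|z|^2-c|z|^{3/2}}.$$
Therefore $e^{tx_1}u_j$ has finite norm for every $t$.

### A.3. Proof of Theorems 2 and 3

Let $V$ be sufficient with at most $q$ components, and assume that the link of $U$ has no constant symmetry. Keep a maximal functionally independent set of components of $V$, call it $V$ again, and let $r$ be its size. Near any point where $DV$ has rank $r$, the discarded components are analytic functions of the retained ones. Step 4 will show that $r=q$, so that nothing was discarded.

**Step 1: a common analytic factor.** For $W=U$ or $W=V$, consider the vector fields
$$\varphi\mapsto\det\{\partial(W,\varphi)/\partial x_J\},$$
where the index set $J$ has one more element than $W$ has components. They are analytic on $\mathbb R^p$, and they span $\ker DW$ wherever $DW$ has full rank.

Let $\mathfrak L$ be the Lie algebra generated by both families, and put $\mathcal D_x=\{L(x):L\in\mathfrak L\}$. Let $\mathcal R$ be the set where $DU$, $DV$ and $\mathcal D_x$ all have maximal rank. It is open with null complement, and $\mathcal D$ is involutive on it. Let $k\le r$ be the codimension of $\mathcal D$ there.

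By the analytic Frobenius theorem there are a ball $B\subset\mathcal R$ and analytic maps $f,g$ into $\mathbb R^k$ such that, on $B$,
$$f\circ U=g\circ V,\qquad \ker Df(U(x))=DU(x)\mathcal D_x. \tag{A.7}$$
After shrinking $B$, the maps $f$ and $g$ are holomorphic on complex balls $\Delta_f\supset U(B)$ and $\Delta_g\supset V(B)$. We claim:

(∗) *If $Df\,\xi\equiv0$ for a nonzero affine field $\xi$ with complex coefficients, then the link has an affine symmetry, which is constant if $\xi$ is.*

Taking a real or imaginary part, we may assume that $\xi$ is real. By (A.7), $\xi(U(x))\in DU(x)\mathcal D_x$ on $B$. On $\mathcal R$, this relation is equivalent to the vanishing of all minors of order $q-k+1$ of the matrices
$$[\xi(U),DU\,L_1,\dots,DU\,L_{q-k}],\qquad L_i\in\mathfrak L.$$
These minors are analytic on $\mathbb R^p$, so the relation holds throughout $\mathcal R$. Thus, near each point of $\mathcal R$, some smooth combination $L$ of elements of $\mathfrak L$ satisfies $DU\,L=\xi(U)$.

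On $\Omega\cap\mathcal R$, the bounded function $P(Y\le t\mid X=x)$ is locally almost everywhere a function of $U$, and also a function of $V$. As a distribution it is annihilated by both families of fields, hence by their brackets, and hence by $L$. In local coordinates $(u,w)$ this says that $\xi\cdot\nabla_uF(t\mid u)=0$. The equation holds on $U(\Omega\cap\mathcal R)$, an open subset of $O$ of full measure. This proves (∗).

If $k=0$, the same argument would apply to every constant field. Hence $r\ge k\ge1$.

**Step 2: continuation along a fibre.** Call a real $(q+1)$-plane $\Pi$ *admissible* if it meets $B$, if $V$ is not constant on it, and if the following holds.

- In the Gaussian case, $\Pi$ is spanned by rational points.
- In the polynomial case, the complexified direction space of $\Pi$ meets $\{\operatorname{rank}DU^{\rm top}<q\}$ only at $0$.

In the polynomial case the Birch rank bound makes this a nonempty Zariski open condition. By homogeneity it gives $\sigma(z)\ge c|z|^{d-1}$ for large $z\in\Pi_{\mathbb C}$. In both cases, the tuples that span admissible planes are dense in $B^{q+2}$.

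Fix an admissible $\Pi$. The analytic set $\Sigma=\{z\in\Pi_{\mathbb C}:\sigma(z)=0\}$ misses arbitrarily large spheres, so it is countable by (F1). Level sets of $V$ are null in $\Pi$. Hence $V(x)\notin V(\Sigma)$ for almost every $x\in\Pi\cap B$. Call such a point *good*.

For a good $x$, let $Z$ be the connected component through $x$ of
$$\{z\in\Pi_{\mathbb C}:V(z)=V(x)\}.$$
It has dimension at least $q+1-r\ge1$ at every point, and $DU$ has rank $q$ along it.

The map $m=g\circ V$ is holomorphic on the component of $V^{-1}(\Delta_g)\subset\mathbb C^p$ that contains $Z$. By (A.7) and the identity theorem, $dm_j\wedge du_1\wedge\dots\wedge du_q=0$ on that component. So near each $z\in Z$,
$$m=f_z(U-U(z))$$
for a unique holomorphic germ $f_z$ at $0\in\mathbb C^q$. The Taylor coefficients of $f_z$ are holomorphic in $z$ near $Z$, and $f_x=f(U(x)+\cdot)$. Put $g_x=g(V(x)+\cdot)$.

**Step 3: the jets of the two factors.** Write $j^M$ for the Taylor polynomial of degree $M$ at $0$. Let $\mathcal O_M$ be the Zariski closure of $\{j^M(g_x\circ A):A\in\mathbb C^{r\times q}\}$. We claim that
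$$j^Mf_x\in\mathcal O_M\qquad\text{for every }M. \tag{A.8}$$

For $z\in Z$, let $E$ be the Moore–Penrose inverse of $DU(z)$, so that $\|E\|=1/\sigma(z)$. Expand
$$U(z+Et)-U(z)=t+\cdots,\qquad V(z+Et)-V(x)=At+\cdots.$$
Let $b$ collect the coefficients of orders $2,\dots,M$ in both series. The germ $f_z$ is $g_x$ composed with the second series and with the inverse of the first. Hence $j^Mf_z$ is a polynomial in $(A,b)$. This polynomial does not depend on $z$, and at $b=0$ it equals $j^M(g_x\circ A)$.

Let $P$ be any polynomial that vanishes on $\mathcal O_M$. It follows that $P(j^Mf_z)=\widetilde P(A,b)$ for a fixed polynomial $\widetilde P$ with $\widetilde P(A,0)=0$.

In the Gaussian case, take $z\in Z$ on a large sphere where (2.1) holds. By (A.1), the coefficients of order $j\le M$ are at most $Ce^{(j+1)\epsilon\rho^2}\Lambda(z)^{1-j}$. Since $\Lambda\ge1$,
$$|P(j^Mf_z)|\le Ce^{C\epsilon\rho^2}/\Lambda(z),$$
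with $C$ independent of $\epsilon$ and $\rho$. By (A.2), the holomorphic function $e^{-z\cdot z/2}P(j^Mf_z)$ is at most $Ce^{(C\epsilon-1/2)\rho^2}$ in modulus on that part of $Z$. Take $\epsilon<1/(2C)$, let $\rho\to\infty$ and apply (F1). This gives $P(j^Mf_x)=0$.

In the polynomial case, $A=O(1)$ and $b=O(|z|^{1-d})$ as $z\to\infty$ in $Z$. Thus $P(j^Mf_z)\to0$, and (F1) gives the same conclusion. This proves (A.8).

**Step 4: $r=q$.** Suppose that $r<q$. The $q$ first partial derivatives of $j^M(g_x\circ A)$ are then linearly dependent for every $A$. This is a Zariski closed condition, so it passes to $j^Mf_x$.

The spaces of linear relations are nonzero and decrease with $M$, so they have a common nonzero element $\xi$. Then $Df\,\xi\equiv0$, and (∗) gives a constant symmetry, which is a contradiction. This proves Theorem 2(a) and the first assertion of Theorem 3.

**Step 5: no nonzero affine field annihilates $f$.** Under the hypothesis of Theorem 2(b), this follows from (∗).

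In the polynomial case, Step 3 shows that each Taylor coefficient of $f_z$ is bounded on $Z$. By (F1) it is constant. Thus every $\partial^\alpha f\circ U$ is constant on $Z$ near $x$.

Suppose $DV(x)$ maps the direction space of $\Pi$ onto $\mathbb R^q$, and let $\zeta$ lie in the kernel of this restriction. Then $\zeta$ is tangent to $Z$. So $\xi=DU(x)\zeta$ satisfies $D\partial^\alpha f(U(x))\,\xi=0$ for all $\alpha$, that is, $Df\,\xi\equiv0$. By (∗), $\xi=0$.

Any $x\in B$ and $\zeta\in\ker DV(x)$ can be approximated by such configurations. Indeed, choose a $(q+1)$-plane through $x$ that contains the direction $\zeta$ and on which $DV(x)$ is onto, and then perturb the plane and the point. Hence $\ker DV\subset\ker DU$ on $B$. The two kernels have equal dimension, so both equal $\mathcal D$, and $k=q$. Thus $Df$ is invertible on $U(B)$, and no nonzero affine field annihilates $f$.

**Step 6: affine equivalence.** Fix a good $x$. The group $GL_q(\mathbb C)$ acts on $M$-jets by composition. The Lie algebra of the stabilizer of $j^Mf_x$ consists of the matrices $H$ with $j^M\{Df_x(t)Ht\}=0$. These spaces decrease with $M$, and by Step 5 they are zero for large $M$. For such $M$ the stabilizer is finite and the orbit has dimension $q^2$.

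The set $\mathcal O_M$ is the closure of the orbit of $j^Mg_x$, which has dimension at most $q^2$. By (A.8) and (F2), the two orbits coincide. The sets
$$\{A\in GL_q(\mathbb C):j^Mf_x=j^M(g_x\circ A)\}$$
are therefore finite, nonempty and decreasing, so they have a common element $A_x$. The affine map $T_x(u)=V(x)+A_x(u-U(x))$ satisfies
$$g\circ T_x=f\ \text{ near }U(x),\qquad T_x(U(x))=V(x).$$

Only countably many maps $T_x$ can occur. To see this, fix a closed ball $\Delta\subset\Delta_f$ with rational centre and radius. Consider the invertible affine maps $T$ with $T\Delta\subset\Delta_g$ and $g\circ T=f$ on $\Delta$. Suppose $T_n\to T$ within this set, with $T_n\ne T$. A subsequential limit $\eta$ of $(T_n-T)/\|T_n-T\|$ is a nonzero affine field satisfying
$$0=Dg(Tu)\,\eta(u)=Df(u)\,(DT)^{-1}\eta(u).$$
This contradicts Step 5. So each of these sets is discrete, and hence countable.

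It follows that, for one affine map $T$, the identity $V=T(U)$ holds on a subset of $\Pi$ of positive measure. By analyticity it holds on all of $\Pi$. Thus, for each $j$,
$$\det\big[\,1,\ U(x_i)^T,\ v_j(x_i)\,\big]_{i=1}^{q+2}=0$$
whenever $x_1,\dots,x_{q+2}$ span an admissible plane. By density and analyticity, this holds for all tuples.

The functions $1,u_1,\dots,u_q$ are linearly independent, so $v_j$ lies in their span. Hence $V=TU+c$, and the matrix $T$ is invertible because $r=q$. In the Gaussian case $c=0$, since functions in $\mathcal H_R$ vanish at infinity in $\mathbb R^p$. ∎

### A.4. Proof of Theorem 4

This is the usual argument for Tikhonov regularization [9], with Theorem 2 identifying the limit. Put $m_0=\mu\circ U$ and
$$\delta(V,g)=E\|g(V(X))-m_0(X)\|_{\mathcal K}.$$
The map $g\circ V$ is $\|V\|$-Lipschitz. Replacing $g\circ V-m_0$ on each cube by its value at the centre gives, uniformly in $(V,g)$,
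$$|Q_n-\delta|\le Ch(1+\|V\|)+\sum_I\Big\|\frac1n\sum_{X_i\in I}\{\psi(Y_i)-m_0(X_i)\}\Big\|_{\mathcal K}+2\sum_I|\widehat P_X(I)-P_X(I)|,$$
where $\widehat P_X$ is the empirical law. Both sums have expectation at most $C\sum_I\{P_X(I)/n\}^{1/2}\le C(nh^p)^{-1/2}=Ch$.

Let $M_*=\inf\{\|V\|:\delta(V,g)=0\text{ for some }g\}$. It is finite by (C2), after rescaling $U$. Comparing values of (2.2) gives
$$\delta(\widehat V,\widehat g)=O_p(\sqrt h),\qquad\|\widehat V\|\le M_*+o_p(1). \tag{A.9}$$

Now take any deterministic sequence with $\delta(V_n,g_n)\to0$ and $\limsup\|V_n\|\le M_*$. Along a subsequence, $V_n$ converges weakly, and hence pointwise, to some $V$. By equicontinuity and (C1), $g_n\circ V_n\to m_0$ pointwise on $\Omega$. Therefore
$$\|m_0(x)-m_0(x')\|_{\mathcal K}\le|V(x)-V(x')|\qquad(x,x'\in\Omega).$$
Kirszbraun's extension theorem, followed by projection onto the unit ball, gives a $1$-Lipschitz $g$ with $\delta(V,g)=0$.

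Thus $V$ is sufficient and $\|V\|\ge M_*$, so the convergence holds in norm. By Theorem 2, $V=TU$ with $T$ invertible. The same argument shows that the exact solutions of norm $M_*$ form a nonempty compact set $\mathcal V$. By (A.9), the distance from $\widehat V$ to $\mathcal V$ tends to zero in probability. Every element of $\mathcal V$ is a basis of $\operatorname{span}(U)$, so the projections converge. ∎

### A.5. A Stability Lemma

**Lemma 6.** *Fix $U\in\mathcal G'$, a real ball $B$ and constants $M_0,\rho_0$. Suppose that $\|v\|\le M_0$ and that all minors of order $q+1$ of $D(U,v)$ are at most $\epsilon$ in modulus on $B$. If $\epsilon$ is small, some affine function of $U$ approximates $v$ on $\{x\in\mathbb R^p:|x|\le\rho_0\}$ to within $\exp\{-c\log(1/\epsilon)/\log\log(1/\epsilon)\}$.*

*Proof.* Let $\Phi$ be one of the minors. By (A.1), (A.3) and (F3),
$$\sup_{|z|\le\rho+1}|\Phi|\le\epsilon(C\rho)^N+(C\rho/\sqrt N)^N.$$
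Take $N=K\rho^2$ for a large integer $K$. Let $\rho$ be the integer part of $c_K\{\log(1/\epsilon)/\log\log(1/\epsilon)\}^{1/2}$, with $c_K$ small. The bound is then at most $e^{-K\rho^2}$.

Write $\approx$ for equality up to a function whose real derivatives of each order $j\ge0$ are $O(e^{-(K-C_j)\rho^2})$ on the discs in (A.6), with $C_j$ independent of $K$. Let $E(z)$ be the Moore–Penrose inverse of $DU(z)$. By (A.1) and (A.6), the relation $\approx$ is preserved by differentiation and by multiplication by $E$ or $DU$.

Put $a=Dv\,E$. By the Cauchy–Binet formula, $\det(DU\,DU^*)(Dv-a\,DU)$ is a linear combination of the minors, with coefficients polynomial in $\overline{DU}$. Hence
$$Dv\approx a\,DU. \tag{A.10}$$
Applying $\bar\partial$ and multiplying by $E$ gives $\bar\partial a\approx0$.

Next let
$$J=(\partial a_i/\partial z_l)_{l,i},\qquad S=D^2v-\sum_ia_iD^2u_i,\qquad H=E^TSE.$$
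Applying $\partial$ to (A.10) gives $S\approx J\,DU$. Since $S$ is symmetric,
$$J\approx SE\approx DU^TJ^TE\approx DU^TH. \tag{A.11}$$
As $\bar\partial J\approx0$, it follows that $\bar\partial H\approx0$.

On the discs, (A.1) and (A.6) give $|H|\le C\rho^3e^{3\rho^2/16}/\Lambda$. By (A.2), $|e^{-t^2/2}H(te)|\le e^{-\rho^2/4}$ when $|t|=\rho$. For large $K$, the Cauchy–Pompeiu formula then gives $|H(te)|\le Ce^{-\rho^2/4}$ for real $|t|\le\rho_0$.

By (A.11) and $\bar\partial a\approx0$, the vector $a$ varies by $O(e^{-\rho^2/4})$ along each of these real segments. By (A.10), the function $v-v(0)-a(0)\{U-U(0)\}$ is $O(e^{-\rho^2/4})$ on them. Its Lipschitz constant is bounded, because $DU(0)$ is a fixed matrix of rank $q$. Finally, every point of the real ball of radius $\rho_0$ is within $\rho_0e^{-c_0\rho^2}$ of a segment. ∎

### A.6. Proof of Theorem 5

**(a)** Move $x_*$ slightly, if necessary, so that $DU(x_*)$ has rank $q$. The following statements hold with probability tending to one, on a fixed small ball about $x_*$.

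By A.4, the $q$th singular values of $DU$ and $D\widehat V$ are bounded below. By (A.9), the lower bound on the density and the Lipschitz bounds, $\|\widehat g(\widehat V)-\mu(U)\|_{\mathcal K}\le n^{-c}$ uniformly. Hence, by (C3),
$$\widehat V(x)=\widehat V(x')\quad\Longrightarrow\quad|U(x)-U(x')|\le Cn^{-c}.$$

Follow one of the determinantal vector fields of $\widehat V$ from Step 1 of A.3 for time $n^{-c/2}$. The map $\widehat V$ is constant along the path. Taylor's formula then shows that the minors of order $q+1$ of $D(\widehat V,u_j)$ are $O(n^{-c/2})$ on a smaller ball. The row spaces of $DU$ and $D\widehat V$ therefore make an angle $O(n^{-c/2})$. So the minors of $D(U,\widehat v_j)$ obey the same bound.

Lemma 6 gives $\widehat V=AU+b+O(e^{-c'\ell_n})$ on $\Omega$. By A.4, $A$ is close to a compact set of invertible matrices. Multiplying by $A^{-1}$ proves (a).

**(b)** Let $\Phi=e^{z\cdot z/2}u_1^2$, $N=\lceil5\ell_n\rceil$ and $w_n=e^{-z\cdot z/2}\Phi_N$. Cauchy's estimates on polydiscs of radius $\sqrt{|\alpha|}$ bound the Taylor coefficients of $\Phi$ by $C^{|\alpha|+1}|\alpha|^{-|\alpha|/2}$. Together with (A.3), this gives, for large $n$ and some $C_1\ge1$,
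$$\|w_n\|\le C_1^N,\qquad\sup_\Omega|w_n-u_1^2|\le(C/\sqrt N)^N\le n^{-2}.$$

Put $\tau=(2C_1)^{-N}$ and $U_n=(u_1+\tau w_n,u_2,\dots,u_q)$, so that $\|U_n-U\|\to0$. By (A.2), $|Dw_n|\le C_n\rho^Ne^{-\rho^2/2}\Lambda$ on large spheres, so $U_n\in\mathcal G$.

Choose a smooth compactly supported $\chi$ with $\chi(t)=t^2$ on $u_1(\Omega)$. Let $\Gamma_n$ add $\tau\chi(u_1)$ to the first coordinate of $u$. Then $|\Gamma_n^{-1}U_n-U|\le Cn^{-2}$ on $\Omega$. So the two sample laws differ by $O(1/n)$ in total variation.

Suppose that $d(V,U)$ and $d(V,U_n)$ are both at most $c_1\tau$. Then $1,u_1,\dots,u_q,w_n$ all lie within $2c_1$, in $L_2(P_X)$, of a space of dimension at most $q+1$. These $q+2$ functions converge to $1,u_1,\dots,u_q,u_1^2$, which are linearly independent because $U(X)$ has a density. For a small fixed $c_1$ and large $n$, this is impossible.

The events $\{d(\widetilde V,U)\le c_1\tau\}$ and $\{d(\widetilde V,U_n)\le c_1\tau\}$ are therefore disjoint. Since $c_1\tau\ge e^{-C\ell_n}$, the total variation bound completes the proof. ∎
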